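# Strong convergence and the complexity of quality ladder duopolies with product turnover

Claude

*Autonomous unpublished manuscript*

Bray (2019) suggested that relative value iteration's strong convergence carries over from ergodic dynamic programs to ergodic dynamic games. I study a symmetric Ericson–Pakes duopoly on an $M$-rung quality ladder, in which products are occasionally replaced by products of uniformly random quality. For every positive discount factor, including one, I construct monotone profit tables on which the Pakes–McGuire algorithm, started from zero, never converges or needs $2^{\Omega(\sqrt M)}$ iterations. Predicting its limit is PSPACE-hard. Computing an approximate Markov perfect equilibrium by any method is PPAD-complete. This last result holds with monotone profits if upgrades carry a fee, and without a fee if profits are unrestricted.

**Keywords.** Markov perfect equilibrium, quality ladder, strong convergence, relative value iteration, PPAD, PSPACE.

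**JEL classification.** C62, C63, C73, L13.

## 1. Introduction

I show that a dynamic oligopoly can be intractable even when it has only two firms and forgets its state quickly. The argument rests on three observations:

1. A suitable profit table confines investment to a few isolated states.
2. The envelope theorem makes a firm's own policy adjustments second order for its value, but its rival's adjustments remain first order.
3. Product turnover makes the industry ergodic, but it also links distant states that share a rung. These links can wire the isolated states into any circuit.

Morton and Wecker (1977) and Bray (2019) showed that ergodicity speeds up the convergence of a dynamic program's relative values. Bray applied the idea to Pakes and McGuire's (1994) algorithm for Ericson and Pakes's (1995) model. His example converged even without discounting, and his third footnote suggests that this property extends to games. I ask whether ergodicity guarantees fast convergence in such a model, for this algorithm or any other.

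It is known that the Pakes–McGuire algorithm has no convergence guarantee (Doraszelski and Pakes (2007)), that it misses some equilibria (Besanko et al. (2010)), and that value iteration can cycle in games (Zinkevich, Greenwald, and Littman (2005)). Stationary equilibria are also PPAD-hard to compute in general stochastic games (Deng et al. (2023)) and in turn-based ones (Daskalakis, Golowich, and Zhang (2023); Jin, Muthukumar, and Sidford (2023)). But those reductions encode the hard problem in action-dependent payoffs or a custom transition graph. A quality ladder offers neither. Each firm makes one concave choice, which moves only its own quality and does not enter its rival's current profit. To my knowledge, the results below are the first hardness results for such a model.

I borrow several ideas. Deriving payoffs from a chosen value function follows Boldrin and Montrucchio (1986). Goldberg, Papadimitriou, and Savani (2013) showed that the equilibria selected by homotopy methods are PSPACE-hard to compute. Orponen (1996) simulated space-bounded computation with threshold networks. The clock and latches I use are textbook digital circuits.

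## 2. Quality ladder duopoly

I use the discrete-time ladder of Doraszelski and Judd (2012) with two firms. I treat the profit table as a primitive, and I add product turnover and an optional upgrade fee. The following list defines the game.

1. A firm's state is $(x,y)\in\{1,\dots,M\}^2$, where $x$ is its rung and $y$ is its rival's. Functions of the state are $M\times M$ matrices.
2. $\pi(x,y)$ is the profit table, common to both firms. It is *monotone* if it strictly increases in $x$ and strictly decreases in $y$.
3. A firm buys success probability $p$ at cost $\varphi p+p/(1-p)$, where $\varphi\ge0$ is the upgrade fee. With $\varphi=0$, this is Pakes and McGuire's technology, up to the unit of money.
4. A success adds one rung. Depreciation, which has probability $\delta\in(0,1)$, subtracts one. The result is truncated to $\{1,\dots,M\}$. Then, with probability $\rho\in(0,1)$, the product turns over and the firm redraws its rung uniformly. All shocks are independent.
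5. $\beta\in(0,1]$ is the discount factor.
6. $A_1$ and $A_0$ are a firm's transition matrices with and without a success, and $V^{ij}:=A_iVA_j^\top$.
7. $PV:=V^{00}$ is the expected value when neither firm succeeds. The own, rival, and cross effects of success are
$$DV:=\beta(V^{10}-V^{00}),\quad RV:=\beta(V^{01}-V^{00}),\quad FV:=\beta(V^{11}-V^{10}-V^{01}+V^{00}).$$
8. $z(V,r):=DV+rFV-\varphi-1$ is the incentive to invest when the rival succeeds with probability $r(x,y)$. Products with policies are entrywise.
9. Given incentive $z$, the optimal success probability is $\sigma(z):=1-(1+z_+)^{-1/2}$, and its surplus is $h(z):=(\sqrt{1+z_+}-1)^2$.
10. $T_rV:=\pi+\beta PV+rRV+h(z(V,r))$ is the Bellman operator.
11. $\|V\|$ is the largest absolute entry, $\operatorname{sp}(V):=\max V-\min V$, and $\Delta V:=V-V(1,1)$.
12. $V_r$ solves $V_r=\Delta T_rV_r$, and $\sigma(z(V_r,r))$ is the *best reply* to $r$. When $\beta=1$, this is the long-run average criterion.
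13. Policies $(p^1,p^2)$ form an *$\varepsilon$-equilibrium* if each is within $\varepsilon$, in every state, of the best reply to the other's transpose. The case $\varepsilon=0$ is a Markov perfect equilibrium.

The cost function's second derivative is at least 2. Hence, when $\beta<1$, a profile from which neither firm can gain more than $\varepsilon^2$ in any state is an $\varepsilon$-equilibrium.

In the complexity statements, the input is $(\pi,\varphi)$, and all other parameters are fixed rational numbers.

## 3. Multiagent relative value iteration

### 3.1 Algorithm

Each firm's own problem is easy, as the following standard result shows.

**Proposition 1** (cf. White (1963)). *For every rival policy $r$, the solution $V_r$ exists and is unique, and*
$$\operatorname{sp}\big((\Delta T_r)^kV-V_r\big)\le\beta^k(1-\rho^2)^k\operatorname{sp}(V-V_r).$$

So best replies converge strongly from the first iteration, at a rate independent of $M$. The multiagent algorithm updates both firms at once. With damping weight $\mu\in(0,1]$, it runs as follows:

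1. Start from $V_0:=0$, $p_0:=0$, and $k:=0$.
2. Compute $r_k:=p_k^\top$, $z_k:=z(V_k,r_k)$, and $q_k:=\sigma(z_k)$.
3. Update $p_{k+1}:=(1-\mu)p_k+\mu q_k$ and $V_{k+1}:=\Delta\big((1-\mu)V_k+\mu T_{r_k}V_k\big)$.
4. Add one to $k$ and repeat from step 2.

Bray's algorithm has $\mu=1$. Dropping $\Delta$ gives Pakes and McGuire's algorithm, which generates the same policies.

### 3.2 Failure of strong convergence

The next proposition shows that the two easy problems combine into a hard one.

**Proposition 2.** *Fix $\beta,\mu\in(0,1]$ and $\delta,\rho\in(0,1)$. There is $c>0$ such that the following hold among games with monotone profits and $\varphi=0$.*

1. *For infinitely many $M$, $p_k$ fails to converge on a nonempty open set of profit tables.*
2. *For infinitely many $M$, there is a nonempty open set of profit tables on which the algorithm converges to an equilibrium $p_\infty$, but $\|p_k-p_\infty\|\ge c/M$ for all $k\le2^{c\sqrt M}$.*
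3. *Deciding whether the algorithm converges is PSPACE-hard. Given that it converges, deciding whether $p_\infty$ is zero or at least $c/M$ in a specified state is also PSPACE-hard.*

*With a fee of order $M$, the same statements hold with $c$ in place of $c/M$.*

The proof, in the Appendix, has four steps:

1. I assign one state, called a gate, to each edge of a directed graph. I choose profits so that firms are nearly indifferent about investing at gates and unwilling elsewhere.
2. I calculate how investment at one gate changes the incentive at another.
3. I show that each node of the graph behaves as a logical NOR with a bounded delay.
4. I build a clock and a memory from these nodes, so that the algorithm iterates an arbitrary Boolean circuit.

The mechanism is deterrence. Suppose the rival invests when it is on rung $y$ and the firm is on rung $x+1$. This makes rung $x+1$ less valuable to the firm. Turnover can send the rival to $y$ from anywhere, so the firm becomes less willing to climb from $x$, wherever the rival currently stands. That reluctance in turn changes the rival's incentives on another rung.

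## 4. Other algorithms

A different start, updating order, or solution method might handle the games in Proposition 2. The next proposition applies to every method.

**Proposition 3.** *Fix $\beta\in(0,1]$ and $\delta,\rho\in(0,1)$. Finding an $M^{-2}$-equilibrium, symmetric or not, is PPAD-complete. It remains so when $\|\pi\|=O(M^2)$ and either of the following restrictions is imposed:*

1. *profits are monotone and $\varphi=O(M)$;*
2. *$\varphi=0$.*

Solving the duopoly is thus as hard as finding a Nash equilibrium of an arbitrary bimatrix game (Chen, Deng, and Teng (2009)). Unless all such games can be solved in polynomial time, no algorithm with polynomial-time iterations can offer the duopoly a guarantee like Proposition 1.

The proof uses the same gates. The added difficulty is that it must control every equilibrium, rather than one trajectory.

## 5. Application: Counterfactuals

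Empirical researchers often recover one equilibrium from data and then solve for another under a new policy. Knowing the first need not help with the second.

In the monotone games behind Proposition 3, the fee is of order $M$, and the incentives under zero investment are bounded above by a constant (Lemma 2). If the fee is raised by that constant, zero investment becomes an exact equilibrium. Thus it is PPAD-hard to compute an $M^{-2}$-equilibrium after a subsidy worth an $O(1/M)$ fraction of the fee, even given the primitives and an exact pre-subsidy equilibrium.

## 6. Conclusion

Dynamic games are usually considered hard because their state spaces are large or their firms are patient. The games here have $M^2$ states, mix at a fixed rate, and are hard at every positive discount factor. Strategic interaction is a separate obstacle, which differencing the value function does not remove.

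These are worst-case results, with three limits. The proofs need turnover, so they do not cover $\rho=0$. The profit tables are not derived from a demand system, and a rival's rung changes profit by order $M$, which is large relative to the curvature of investment costs. And I have not proved PPAD-hardness with monotone profits and $\varphi=0$ together.

## Appendix: Proofs

Write $X\simeq Y$ if $X-Y$ is constant. Let $\gamma:=\beta(1-\rho)$, $\hat\gamma:=\gamma(1-\rho)$, and $\delta_0:=\min(\delta,1-\delta)$. The *own steps* of $X$ are the numbers $X(x+1,y)-X(x,y)$, and its *rival steps* are the numbers $X(x,y+1)-X(x,y)$. Call $Y$ an *average* of $X$ if $\min_{ij}\beta X^{ij}\le Y\le\max_{ij}\beta X^{ij}$ entrywise.

**Lemma 1.**

1. *If $Y$ is an average of $X$, then $\operatorname{sp}(Y)\le\beta(1-\rho^2)\operatorname{sp}(X)$.*
2. *If $p$ and $r$ have entries in $[0,1]$, then $\beta PX+rRX+p(DX+rFX)$ is an average of $X$. Both $\|DX+rFX\|$ and $\|RX\|$ are at most $\operatorname{sp}(X)$.*
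3. *$DX(x,y)$ is $\gamma$ times a nonnegative combination of own steps of $X$. The total weight is 1 if $1<x<M$, and is $\delta$ or $1-\delta$ otherwise. For $x<M$, $DX(x,y)$ is the own step of $\beta PX$. The same holds for $R$ and rival steps.*
4. *$h'=\sigma\in[0,1)$ and $0\le h(z)\le\min(z_+,z_+^2/4)$. The function $\sigma$ is $\frac12$-Lipschitz, and $\sigma(z)\ge z/4$ on $[0,1]$.*

*Proof.* With probability $\rho^2$, both products turn over and the next state is uniform. This gives part 1. The first expression in part 2 is $\beta$ times an expectation of $X$, and the other two are $\beta$ times differences of expectations. For part 3, give a successful and an unsuccessful firm the same shocks. They end one rung apart unless turnover or truncation merges them. Also, $A_1(x,\cdot)=A_0(x+1,\cdot)$ for $x<M$. Part 4 is calculus. □

**Proof of Proposition 1.** Let $X=V-V'$. By the mean value theorem,
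$$T_rV-T_rV'=\beta PX+rRX+p(DX+rFX)$$
for some $p$ with entries in $[0,1]$. So $\Delta T_r$ contracts the span by the factor $\beta(1-\rho^2)$. □

### The construction

Let $B_t(a)$ be the probability that a binomial$(t,\delta)$ variable equals $a$, and define
$$\kappa_t(a):=(\gamma^t-\hat\gamma^t)\big(B_t(a+1)-B_t(a)\big),\qquad\kappa(a):=\sum_{t\ge1}\kappa_t(a).$$
Then $\kappa(-1)>0$ and $\sum_{a\ge-1}\kappa(a)=0$. Hence I can fix $a^*\ge0$ with $\kappa(a^*)<0$.

A *network* is a directed graph on nodes $1,\dots,n$ with no loops, at most one edge between any two nodes, and all in-degrees and out-degrees at most 3. Node $i$ has a bias $b_i$ and out-degree $d_i$. Each edge $g$ either *inhibits*, with offset $a_g=-1$, or *excites*, with offset $a_g=a^*$.

I take $n$ large, adding isolated nodes if necessary. Asymptotic notation refers to $n\to\infty$, uniformly over networks with bounded biases. For a constant $\Gamma\ge1$ chosen later, set
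$$M:=n(n+1),\qquad K:=\Gamma M,\qquad\bar m:=\frac{5K}{\delta_0\rho^2},$$
$$w:=\Big\lceil\frac{120}{\delta_0\rho^2\hat\gamma(1-\gamma)}\Big\rceil,\qquad C_0:=1+\frac2{(1-\rho)(1-\gamma)}.$$

Identify edge $g=(i\to j)$ with its *gate*, the state $(x_g,y_g):=(in,\,jn-a_g)$. Its *mirror* is $(y_g,x_g)$. Its *zone* consists of the states with $|x-x_g|\le1$ and $|y-y_g|\le w+1$.

Call the rungs within $w+a^*+2$ of $in$ *cluster* $i$. The zone of $i\to j$ lies in cluster $i$ times cluster $j$. By the restrictions on edges, all zones and mirrored zones lie in distinct products of clusters.

Choose a margin $m\in(0,\bar m]$ such that $|b_i|\le\delta_0m/(4w)$ for all $i$. Define the tent $\Lambda(d):=\big(1-\operatorname{dist}(d,\{-1,0\})/w\big)_+$, whose values on the integers sum to $w+1$. Let
$$\theta:=\frac{1+\varphi-m}\gamma,\qquad H_i:=\frac{m+b_i}{\gamma\big(1-\rho+\rho d_i(w+1)/M\big)}\le\bar H:=\frac{2m}{\hat\gamma}.$$
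Define $\bar V$ by $\bar V(1,y):=-Ky$ and
$$\bar V(x+1,y)-\bar V(x,y):=\theta+\sum_{g=(i\to j)}H_i\,\mathbb 1\big(x\in\{x_g-1,x_g\}\big)\,\Lambda(y-y_g).$$
Finally, let $\bar\pi:=\bar V-\beta P\bar V$ and $\bar z:=z(\bar V,0)$. Under profits $\bar\pi$, these are the value and the incentive when nobody invests.

**Lemma 2.** *For large $n$:*

1. *$\bar z=b_i$ at gates leaving $i$, $\bar z\le-\delta_0m/(4w)$ off the gates, and $\bar z\le-\delta_0m$ off the zones.*
2. *The rival steps of $\bar V$ are within $(1-\gamma)K/2$ of $-K$. Hence $\|F\bar V\|\le K$ and $0\le-R\bar V\le3\gamma K/2$, with $-R\bar V\ge\gamma K/2$ at mirrors.*
3. *If $1+\varphi\ge C_0m$, then the own steps of $\bar V$ lie in $[\theta,2\theta]$, and $\bar\pi$ is monotone.*

*Proof.* Suppose $x$ is more than one rung from every $x_g$. Then $\bar z=v\gamma\theta-\varphi-1$ for some $v\in\{1,\delta,1-\delta\}$, which is at most $-\delta_0m$.

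If $x$ is $in-1$, $in$, or $in+1$, let $v$ be $1-\delta$, $1$, or $\delta$, respectively. Then
$$\bar z=-m+v\gamma H_i\sum_{g\text{ leaving }i}\Big[(1-\rho)\big((1-\delta)\Lambda(y-y_g)+\delta\Lambda(y-y_g-1)\big)+\frac{\rho(w+1)}M\Big].$$
At most one smoothed tent in this sum is nonzero. It equals 1 at $y=y_g$, is at most $1-\delta_0/w$ elsewhere, and vanishes off the zone. Since $\hat\gamma H_i\ge m/2$ for large $n$, part 1 follows.

At most three tents vary at a given $y$. So the rival steps differ from $-K$ by at most $6\bar H/w\le(1-\gamma)K/2$. Lemma 1 gives the rest of part 2.

In part 3, $\theta\ge\bar H/(1-\gamma)$, and the own steps of $\bar V$ lie in $[\theta,\theta+\bar H]$. By Lemma 1, the own steps of $\bar\pi$ are at least $\theta-\gamma(\theta+\bar H)>0$. Its rival steps are at most $-(1-\gamma)K+(1+\gamma)(1-\gamma)K/2<0$. □

Let $\mathcal Gs:=\sum_{t\ge0}\Delta(\beta P)^ts$. Up to a constant, this is the unique solution of $X\simeq\beta PX+s$. By Lemma 1, the terms with $t\ge n/4-1$ have total span $e^{-\Omega(n)}\|s\|$.

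**Lemma 3.**

1. *Let $s$ vanish off the mirrored zones, and let $(x,y)$ lie in the zone of an edge leaving $i$. For $1\le t\le n/4$,*
$$D(\beta P)^{t-1}s(x,y)=\frac1M\sum\kappa_t(x-x')\,s(x',y'),$$
*where the sum runs over the mirrored zones of edges entering $i$.*
2. *There is a constant $\omega<1$ with the following property. If $s$ vanishes off the gates and mirrors, then at each gate or mirror $u$, both $D\mathcal Gs(u)$ and $R\mathcal Gs(u)$ equal $\omega s(u)+O(\|s\|/M)$.*

*Proof.* Let $y'$ lie in a cluster, and let $t\le n/4$. Conditioning on the last turnover gives
$$A_0^t(y,y')=(1-\rho)^tB_t(y-y')+\frac{1-(1-\rho)^t}M.$$
So the coefficient of $s(x',y')$ in $D(\beta P)^{t-1}s(x,y)$ is
$$\gamma^t\big(B_t(x+1-x')-B_t(x-x')\big)\Big((1-\rho)^tB_t(y-y')+\frac{1-(1-\rho)^t}M\Big).$$
The binomial terms vanish between distinct clusters.

In part 1, let the edge be $i\to j$. A nonzero coefficient requires $x'$ to lie in cluster $i$, so $(x',y')$ lies in the mirrored zone of some edge $l\to i$. Since $l\ne j$, we have $B_t(y-y')=0$. This gives the formula.

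In part 2, at most six gates and mirrors have $x'$ in the cluster of $x$. Only $u$ itself also has $y'$ in the cluster of $y$. This gives the claim for $D$, with
$$\omega=\sum_{t\ge1}\hat\gamma^t\big(B_t(1)-B_t(0)\big)B_t(0)=1-\frac{1-\hat\gamma(1-\delta)}{\big(1-\hat\gamma(1-\delta)^2\big)^2}<1.$$
The argument for $R$ is symmetric. □

### The algorithm's trajectory

In this part, all edges inhibit and $1+\varphi=C_0m$. I take either $m=1/C_0$, so that $\varphi=0$, or $m=\bar m$, so that $\varphi$ is of order $M$. Define
$$\tilde\gamma:=1-\mu+\mu\gamma,\qquad\lambda:=1-\mu+\mu\gamma(1-\delta),\qquad\chi:=\tilde\gamma^3/16,\qquad\tau_k:=\gamma\theta\tilde\gamma^k.$$
Let $\eta:=\eta_0m/K$ for a small constant $\eta_0$. Each bias is $\eta$ or $\chi\eta$. The profit table is any monotone $\pi$ with $\|\pi-\bar\pi\|<\eta^2$. By Lemma 2, these tables form a nonempty open set.

**Lemma 4.** *There are $c_1,c_2>0$, independent of $\Gamma$, such that the following holds for small $\eta_0$ and large $n$. For all $k$, $q_k$ vanishes off the gates. At each gate $g$ leaving $i$,*
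$$b_i-2\tau_k-I_k(i)-\tfrac{\chi\eta}4\le z_k(g)\le b_i-\tau_k-I_k(i)+\tfrac{\chi\eta}4,\tag{1}$$
*where*
$$I_k(i)=\sum_{g'\text{ entering }i}\ \sum_{j\le k-2}c_{kjg'}\,q_j(g'),\qquad c_1\Gamma\lambda^{k-j}\le c_{kjg'}\le c_2\Gamma\lambda^{k-j}.$$
*In particular, $z_k\le2\eta$ and $q_k\le\eta$.*

*Proof.* Let $L:=(1-\mu)\mathrm{Id}+\mu\beta P$ and $s_j:=r_jRV_j$. Since $\bar V=L\bar V+\mu\bar\pi$,
$$V_k\simeq\bar V-L^k\bar V+e_k,\qquad e_k:=\sum_{j<k}\mu L^{k-1-j}\big(s_j+h(z_j)+\pi-\bar\pi\big).\tag{2}$$
The operator $L$ contracts the span by $1-\mu\rho^2$. Also, $L^l$ is a binomial mixture of the powers $(\beta P)^t$, and the weights that $\mu L^l$ places on any one power sum to 1 over $l$.

I prove the lemma by induction on $k$, together with the following statement:
$$\text{if }\tau_k\le2\eta,\text{ then }\gamma K/4\le-RV_k\le2\gamma K\text{ at the mirrors.}\tag{3}$$

Assume both hold before $k$. Then for $j\le k$, $r_j$ is at most $\eta$, vanishes off the mirrors, and vanishes everywhere if $\tau_j>2\eta$. So $-2\eta K\le s_j\le0$ and $0\le h(z_j)\le\eta^2$ for $j<k$. Therefore
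$$\operatorname{sp}(e_k)\le(2\eta K+3\eta^2)/\rho^2\le3\eta_0m/\rho^2.$$

If $\tau_k\le2\eta$, then $\tilde\gamma^k\le2\eta_0/K$, because $\gamma\theta\ge m$. Lemmas 1 and 2 then give $\|RL^k\bar V\|\le3\eta_0$. This proves (3) for small $\eta_0$.

The own steps of $\bar V$ are positive, so $DL^k\bar V\ge0$. Also, $\|r_kFV_k\|=O(\eta K)=O(\eta_0m)$. Off the gates, it follows that $z_k\le-\delta_0m/(4w)+O(\eta_0m)<0$.

At a gate, $r_k=0$, so $z_k=b_i-DL^k\bar V+De_k$. There are three contributions to account for.

First, $D(\beta P)^t\bar V$ lies in $[0,2\theta\gamma^{t+1}]$. At a gate it is at least $\theta\gamma^{t+1}$ for $t<n/4$, since the ends of the ladder are out of reach. So $\tau_k-e^{-\Omega(n)}\le DL^k\bar V\le2\tau_k$ there.

Second, the terms $h(z_j)+\pi-\bar\pi$ contribute at most $3\eta^2/\rho^2$ in absolute value.

Third, by Lemma 3, the terms $s_j$ contribute $e^{-\Omega(n)}$ plus a combination of the values $s_j(u)/M$, where $u$ ranges over the mirrors of edges entering $i$. Call this combination $-I_k(i)$. We have
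$$\rho\big(\gamma(1-\delta)\big)^t\le\kappa_t(-1)\le\big(\gamma(1-\delta)\big)^t.$$
By (3) and the binomial theorem, the weight of $p_j(g')$ in $I_k(i)$ is thus within constant factors of $\Gamma\lambda^{k-j}$, for $j<k$. Now substitute $p_j=\sum_{l<j}\mu(1-\mu)^{j-1-l}q_l$. Since $1-\mu<\lambda$, this gives the stated form of $I_k(i)$.

The errors total at most $\chi\eta/4$ for small $\eta_0$ and large $n$. □

Say that node $i$ is *on* at iteration $k$ if $2\tau_k+I_k(i)\le b_i/2$, and *off* if $\tau_k+I_k(i)\ge2b_i$. It may be neither. By (1), the gates leaving an off node have $q_k=0$, and those leaving an on node have $q_k\ge\chi\eta/16$. Nodes count as off at negative times.

**Lemma 5.** *There are constants $J$, $\Gamma$, and $J'$ such that every node $i$ obeys these rules.*

- **(R1)** *If an in-neighbor is on at $k$, then $i$ is off during $[k+2,k+J+2]$.*
- **(R2)** *If all in-neighbors are off during $[k-J',k-2]$ and $8\tau_k\le b_i$, then $i$ is on at $k$.*
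- **(R3)** *If $i$ is not off at $k$, if $k'\ge k+J$, and if all in-neighbors are off during $[k-1,k'-2]$, then $i$ is on at $k'$.*

*Proof.* Choose $J$ so that $(c_2/c_1)\lambda^J\le1/8$ and $\tilde\gamma^J\le1/16$. In (R3), both $I_k(i)$ and $\tau_k$ are below $2b_i$. So both $I_{k'}(i)$ and $2\tau_{k'}$ are at most $b_i/4$.

Next choose $\Gamma$ so that $c_1\Gamma\lambda^{J+2}\chi/16\ge2$, which gives (R1). Finally choose $J'\ge2$ so that $3c_2\Gamma\lambda^{J'}/(1-\lambda)\le\chi/4$, which gives (R2). □

**Lemma 6.** *If each node is eventually always on or always off, then the algorithm converges to a symmetric equilibrium.*

*Proof.* For a bounded sequence, let $\operatorname{osc}(X):=\limsup_{k,l\to\infty}\|X_k-X_l\|$. Let $Z$ be the oscillation of $z_k$ on the gates leaving on nodes. Then $\operatorname{osc}(p)\le Z$ and $\operatorname{osc}(h(z))\le\eta Z$. From (2) and (3),
$$\operatorname{osc}(s)\le2KZ+\eta\operatorname{osc}(RV),\qquad\operatorname{osc}(RV)\le2\rho^{-2}\big(\operatorname{osc}(s)+\eta Z\big).$$
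For small $\eta_0$, this implies $\operatorname{osc}(s)\le3KZ$.

By (R1), the in-neighbors of an on node are off, so $s_k\to0$ at the mirrors of the edges entering it. Lemma 3 and (2) now give
$$Z\le2\rho^{-2}\eta Z+e^{-\Omega(n)}\operatorname{osc}(s)\le Z/2.$$
Hence $Z=0$. So $p_k$ converges, and $V_k$ converges by (2). The limit is a fixed point of the update, and thus an equilibrium. □

**Proof of Proposition 2.** Let $\Phi:\{0,1\}^N\to\{0,1\}^N$ be a circuit of NOR gates, and fix an initial string. Call the first bit the *flag*, and suppose it is initially 0. I build a network that iterates $\Phi$ until the flag becomes 1. Below, NOR denotes a node with the listed in-neighbors, and NOT denotes a node with one.

*The network.* It has three components.

1. A directed ring has nodes $1,\dots,5\ell+1$, with $\ell$ even.
2. Two controls read the ring: $C_1=\mathrm{NOT}\,\mathrm{NOR}(\ell+1,2\ell)$ and $C_2=\mathrm{NOT}\,\mathrm{NOR}(3\ell+1,4\ell)$.
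3. Two banks each contain $N$ latches. A latch with data $d$ and control $C$ stores a bit $Q$ with the nodes
$$S=\mathrm{NOR}(\mathrm{NOT}\,d,C),\quad S'=\mathrm{NOR}(d,C),\quad Y=\mathrm{NOR}(S,\mathrm{NOT}\,\mathrm{NOT}\,Q),\quad Q=\mathrm{NOR}(S',Y).$$

The first bank has control $C_1$, and its data is $\Phi$ of the second bank. The second bank has control $C_2$, and its data is the first bank. The second bank's flag has an edge to ring node 1. Inserting pairs of NOT nodes keeps the degrees at most 3. Let $N_0$ be the number of nodes outside the ring, and let $\ell$ be a sufficiently large constant multiple of $N_0$.

*The start.* Label the even ring nodes 1 and the odd ring nodes 0. Store the initial string in both banks, and label the remaining nodes by the NOR rule. Every label then obeys that rule, except at ring node 1. Give bias $\eta$ to nodes labeled 1 and bias $\chi\eta$ to nodes labeled 0.

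Let $k_0$ be the first $k$ with $8\tau_k\le\eta$. Then $\tau_{k_0+2}>2\chi\eta$, so the nodes labeled 0 are off through $k_0+2$. By (R2), the nodes labeled 1 are on from $k_0$. By (R1) and (R2), every node other than ring node 1 then keeps its state until at least two iterations after an in-neighbor changes.

*The clock.* Suppose the flag is off. I claim that the ring nodes switch in cyclic order, starting with node 1, and that each switch takes at most $J$ iterations.

A ring node that has completed a switch keeps its state until at least two iterations after its predecessor begins another. This follows from (R1) if it is off and from (R3) if it is on. So switches begin in order and at least two iterations apart. In particular, a node's predecessor cannot switch again until at least $10\ell>J$ iterations after the node's own switch begins.

Node 1 eventually ceases to be off, by (R2), and it is on $J$ iterations later, by (R3). For each later switch, let the predecessor's switch begin at $t$. There are two cases.

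- The predecessor turns on. It is on from $t+J$, so the node is off from $t+J+2$, by (R1). The node's switch began no earlier than $t+2$.
- The predecessor turns off. It was on at $t-1$, so the node stays off through $t+J+1$, by (R1). The predecessor is off from $t+J$. So the node eventually ceases to be off, by (R2), and it is on $J$ iterations later, by (R3).

This proves the claim.

On odd laps, odd nodes turn on and even nodes turn off. On even laps, the reverse occurs. Thus at least one of nodes $\ell+1$ and $2\ell$ is on, except in one window of each even lap. In that window, both are off for at least $2(\ell-1)-J$ iterations. Nodes $3\ell+1$ and $4\ell$ have a second such window later in the same lap.

*The memory.* By the first window, $8\tau_k\le\chi\eta$. From then on, (R1) and (R2) imply that a node takes its NOR value within $J'$ iterations of its inputs determining it. Signals therefore cross the nodes outside the ring in $O(N_0)$ iterations. By the choice of $\ell$, this is much shorter than the windows and the gaps between them.

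While a latch's control is on, $S$ and $S'$ are off whatever the data does, so the latch keeps its bit. While the control is not on, the data is constant, since the other bank's control is on.

If the data is 1, then $S'$ stays off. The node $S$ turns on, which turns $Y$ off and $Q$ on. After that, $Q$ keeps $Y$ off whatever $S$ does. If the data is 0, then $S$ stays off. The node $S'$ turns $Q$ off, after which $Y$ turns on and keeps $Q$ off. In both cases, a latch that already stores its data never changes its bit.

So each even lap applies $\Phi$ once to the second bank, and the flag stays off until its value becomes 1.

*The outcome.* If the flag never becomes 1, the ring runs forever. Then $q_k$ does not converge, and neither does $p_k$, since $\mu q_k=p_{k+1}-(1-\mu)p_k$. Taking $\Phi$ to be the identity proves part 1.

If the flag becomes 1, it turns on during an even lap, while node $5\ell+1$ is holding node 1 off. It then holds node 1 off forever. The lap finishes, every node settles, and Lemma 6 gives convergence. At a gate leaving a stored bit, $p_\infty$ is 0 if the bit is 0, and at least $\chi\eta/16$ if it is 1. This bound is of order $1/M$ when $m=1/C_0$, and constant when $m=\bar m$.

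For part 2, let $\Phi$ be a binary counter that starts at zero and has the flag as its top bit. Then $n=O(N)$ and $M=O(N^2)$. The gates leaving the flag have $p_k=0$ for at least $2^{N-1}$ iterations.

For part 3, let $\Phi$ compute one step of a polynomial-space machine that decides a PSPACE-complete language. If the flag records acceptance, the algorithm converges exactly when the machine accepts. If the flag records halting and a second bit records acceptance, the algorithm always converges, and $p_\infty$ reveals that bit. In both cases, $\bar\pi$ can be written down in polynomial time. □

### The equilibria

In this part, edges may inhibit or excite, and the biases are bounded by a constant. Let $m=\bar m$ and $\pi=\bar\pi$, with any $\varphi\ge0$. The constant $\Gamma$ will be chosen afresh.

Since $\omega<1$, the map $z\mapsto z-\omega h(z)$ is an increasing bijection of $\mathbb R$ with a Lipschitz inverse. Define $\psi$ by
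$$\psi\big(z-\omega h(z)\big):=\frac{\sigma(z)}{1-\omega\sigma(z)}.$$
This function is Lipschitz, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$.

Let $c_g$ be the value of $-R\bar V/M$ at the mirror of $g$. By Lemma 2, $c_g\in[\gamma\Gamma/2,3\gamma\Gamma/2]$. Given a profile, and a firm $f$ with rival $f'$, define the *signal*
$$\zeta_i^f:=b_i-\sum_{g\text{ entering }i}\kappa(a_g)\,c_g\,\frac{p^{f'}(g)}{1-\omega p^{f'}(g)}.$$

**Lemma 7.** *Every $M^{-2}$-equilibrium satisfies*
$$\zeta_i^f=b_i-\sum_{g=(l\to i)}\kappa(a_g)\,c_g\,\psi(\zeta_l^{f'})+o(1).$$

*Proof.* Let $r=(p^{f'})^\top$, $V=V_r$, $z=z(V,r)$, and $e=V-\bar V$. Then
$$e\simeq\beta Pe+rRV+h(z).\tag{4}$$

*First, best replies vanish off the zones.* Apply the mean value theorem to $h$ in (4). Up to a constant, $e$ is an average of itself plus $rR\bar V+h(\bar z+rF\bar V)$. By Lemma 2, this last matrix has span at most $3K$. So $\operatorname{sp}(e)\le3K/\rho^2$. Off the zones,
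$$z\le-\delta_0\bar m+K+3K/\rho^2<0.$$
This holds for both firms, so $r\le M^{-2}$ off the mirrored zones. Also, $\|RV\|$ and $\|FV\|$ are $O(M)$.

*Second, best replies vanish off the gates.* Let $s$ be the restriction of $rRV$ to the mirrored zones, and let $e':=e-\mathcal Gs$. Then
$$e'\simeq\beta Pe'+h(z)+O(1/M).$$
On the zones, Lemma 3 gives $D\mathcal Gs=O(1)$, and $rFV=O(1/M)$. So $z=\bar z+De'+O(1)$ there. Since $\bar z$ is bounded above, $h(z)=p\,De'+O(1)$ on the zones for some $p$ with entries in $[0,1]$. Off the zones, this holds with $p=0$.

Up to a constant, $e'$ is therefore an average of itself plus $O(1)$. So $\operatorname{sp}(e')=O(1)$, and $z=\bar z+O(1)$ on the zones. By Lemma 2, $z<0$ off the gates and $z=O(1)$ on them. This again holds for both firms, so $r\le M^{-2}$ off the mirrors.

*Third, I calculate the incentives at the gates.* Now let $s$ be the restriction of $rRV$ to the mirrors. By (4),
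$$e\simeq\mathcal Gs+\mathcal Gh(z)+O(1/M).$$
At the mirror $u$ of an edge $g$, Lemma 3 gives $RV(u)=R\bar V(u)+\omega r(u)RV(u)+O(1)$. Since $r(u)=p^{f'}(g)$,
$$\frac{s(u)}M=-c_g\,\frac{p^{f'}(g)}{1-\omega p^{f'}(g)}+o(1).$$
At a gate $g$ leaving $i$, both parts of Lemma 3 now give
$$z(g)=\zeta_i^f+\omega h(z(g))+o(1).$$
Because $p^f(g)=\sigma(z(g))+o(1)$, it follows that $p^f(g)/(1-\omega p^f(g))=\psi(\zeta_i^f)+o(1)$. Substituting the corresponding identity for $f'$ into the definition of $\zeta^f_i$ completes the proof. □

**Proof of Proposition 3.** *Membership.* As in Proposition 1, $T_rV_r-T_r0$ is an average of $V_r$. Since $T_r0=\pi$, we have $\operatorname{sp}(V_r)\le\operatorname{sp}(\pi)/\rho^2$. Also,
$$\|T_rV-T_{r'}V\|\le3\operatorname{sp}(V)\|r-r'\|.$$
With Lemma 1, these bounds make the best reply $4\rho^{-4}\operatorname{sp}(\pi)$-Lipschitz in $r$. By Proposition 1, it can be approximated in time polynomial in the input length and the number of digits required. For a self-map of a cube with these two properties, finding a point that moves by at most $\varepsilon$ is in PPAD (Etessami and Yannakakis (2010)).

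*Hardness.* Deligkas et al. (2022) proved that the following problem, Pure-Circuit, is PPAD-complete. Each variable is the output of exactly one constraint, and each constraint involves three distinct variables. The task is to assign values in $\{0,1,\perp\}$ that satisfy two kinds of constraints:

- NOR has two inputs and one output. The output is 1 if both inputs are 0, and 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

By copying variables through PURIFY trees, I may assume that each is an input to at most one constraint.

Let $G:=\kappa(-1)\gamma\Gamma/2$, so that inhibiting edges have weights $\kappa(-1)c_g\in[G,3G]$. Choose $\zeta_0\in(0,1)$ with $\psi(\zeta_0)$ rational and $4\psi(\zeta_0)\le\psi(1)$. Choose an integer $\Gamma$ such that
$$G\psi(\zeta_0)\ge3\quad\text{and}\quad|\kappa(a^*)|\gamma\Gamma\psi(1)/2\ge3.$$
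Take $n$ large enough that the error in Lemma 7 is below 1. That lemma then gives three types of node.

| Type | Edges entering | Bias | Signal $\ge1$ if | Signal $\le0$ if |
|---|---|---|---|---|
| I | One or two, inhibiting | $2$ | all input signals $\le0$ | some input signal $\ge\zeta_0$ |
| II | One, inhibiting | $3G\psi(\zeta_0)+2$ | input signal $\le\zeta_0$ | input signal $\ge1$ |
| III | One, exciting | $-1$ | input signal $\ge1$ | input signal $\le0$ |

Give each variable a node, and wire the constraints as follows.

- For NOR, the two inputs feed an auxiliary type I node. That node feeds the output, which has type III.
- For PURIFY, the input feeds an auxiliary type I node and an auxiliary type II node. These feed the first and second outputs, respectively, which both have type I.

The result is a network in which every edge joins a variable and an auxiliary node. Read firm 1's signals at the variables and firm 2's at the auxiliary nodes. The table applies to these signals whether or not the equilibrium is symmetric. Assign a variable 0 if its signal is at most 0, assign it 1 if its signal is at least 1, and assign it $\perp$ otherwise.

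The table shows that each NOR constraint holds and that each PURIFY constraint copies an input in $\{0,1\}$. Moreover, if a PURIFY input's signal is at least $\zeta_0$, the first output is 1. Otherwise, the second output is 0. So every $M^{-2}$-equilibrium yields a solution.

The constants $\kappa(a)$ and $\omega$ are rational, so the game and the signals can be computed in polynomial time. Taking $\varphi=C_0\bar m-1$ makes $\bar\pi$ monotone, by Lemma 2, and gives the first restriction. Taking $\varphi=0$ gives the second. In both cases, the steps of $\bar V$ are $O(M)$, so $\|\bar\pi\|=O(M^2)$. □
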